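# Best-of-$m$ Online Learning in Adversarial MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reinforcement learning with queried hints. In each of $K$ episodes, $m$ agents try $m$ policies on the same realization of a Markov decision process (MDP). The team pays the smallest of their costs and competes with the best fixed policy. For experts and bandits, a few such probes are known to remove the usual $\sqrt K$ regret. We prove that this extends to MDPs with adversarial costs and unknown transitions. Three agents achieve regret that is polynomial in the size of the MDP and *independent of $K$*. With $S$ states, $A$ actions and $m\ge3$ agents (at most exponentially many in the horizon), the minimax regret is $S+SA/m$, up to logarithmic factors and powers of the horizon. Two agents achieve regret logarithmic in $K$, whether or not they share the environment's randomness.

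## 1 Introduction

**Table 1.** Best-of-$m$ regret with adversarial costs, up to constants. The horizon is $H$, trajectory costs lie in $[0,1]$, and $D_m=S+SA/m$. The lower bound assumes non-fresh randomness, $K\ge HSA$ and $H>\lceil 8\ln m\rceil$.

| Algorithm | Agents | Regret | Lower bound | Randomness | Transition |
|---|---|---|---|---|---|
| `fork-PO` | $m\ge3$ | $H^3D_m\log A$ | $HD_m/\log m$ | non-fresh | known |
| `fork-PO` + `Cover` | $m\ge3$ | $H^5D_m\log A\log^3K$ | $HD_m/\log m$ | non-fresh | unknown |
| `fork-PO` + `Map` | $m\ge3$ | $H^4S^3A^2\log(HSA)$ | $HD_m/\log m$ | non-fresh | unknown |
| `pair-REPS` | $m\ge2$ | $H^6S^3A^2\log(HSAK)$ | | either | unknown |

A decision maker can often test a few plans before committing to one. A navigation service can price several routes under today's traffic, and a controller can run several policies on today's simulated scenario. Bhaskara et al. (2023) model this as online learning with *queried hints*. They show that two or three probes per round give regret that does not grow with time, in online linear optimization and in stochastic bandits.

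In this paper we settle the corresponding question for reinforcement learning (RL): *do a constant number of probes give regret that is bounded in $K$ and polynomial in the size of the MDP?* To our knowledge it has not been addressed before. Treating every policy as an arm gives bounds exponential in $SH$, while standard RL guarantees are of order $\sqrt K$. Unknown transitions are the main obstacle, since estimating them to accuracy $1/\sqrt k$ already seems to cost $\sqrt K$ in total.

Our starting point is the *non-fresh randomness* model of Lancewicki, Rosenberg and Mansour (2022). All agents face one realization of the transitions, so they stay together until they choose different actions. For the individual regret studied there this is an obstacle, which they address by letting an agent deviate at a single step. We use the same deviation for another purpose. The cost difference between two agents who split at one step is an unbiased estimate of an advantage, and its second moment is at most twice the expected saving from keeping the better trajectory. The saving can therefore pay for the estimation error.

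We make four contributions (Table 1). First, we prove a lower bound of order $S+SA/m$, up to a logarithm. Second, we match it for known transitions, up to that logarithm, $\log A$ and powers of $H$, with no dependence on $K$. Third, we give two extensions to unknown transitions: one keeps the rate $S+SA/m$ up to logarithms of $K$, and the other keeps the regret independent of $K$. Finally, we obtain $\log K$ regret with two agents. One agent suffers $\Omega(\sqrt K)$ even in bandits (Auer et al., 2002).

### 1.1 Related Work

**Learning with probes.** The model, and the principle that the better of two draws pays for the cost of learning, come from Bhaskara et al. (2023). Later work treats probing in multi-armed bandits (Guan, 2026), best-action queries (Bacchiocchi et al., 2026) and noisy probes in convex optimization (Di Gregorio et al., 2026). We claim nothing new for bandits.

**Adversarial and cooperative MDPs.** Regret of order $\sqrt K$ is attainable with known transitions (Zimin and Neu, 2013) and with unknown ones (Jin et al., 2020; Li and Tsuchiya, 2026). Under non-fresh randomness, the individual regret stays of order at least $\sqrt{SK}$ for any team size (Lancewicki et al., 2022). Our lower bound reuses their device of sending the whole team to one random state.

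**Techniques.** Running an experts algorithm in each state goes back to Even-Dar et al. (2009). Dilated bonuses are due to Luo et al. (2021), and branching rollouts with common random numbers appear in the "vine" estimator of Schulman et al. (2015). Layer-by-layer policy covers and truncated comparators follow Misra et al. (2020) and Mhammedi et al. (2023). Discarding rarely seen transitions to obtain multiplicative accuracy follows Qiao et al. (2022). Section 5 uses a log-barrier on occupancy measures (Lee et al., 2020) and a second rollout as a baseline (Kool et al., 2019). The new step is to make every estimation error proportional to the team's own saving.

## 2 Preliminaries

An MDP has $S$ states, $A\ge2$ actions, horizon $H\ge2$, an initial state $s_{\rm init}$ and transitions $p_h(s'\mid s,a)$. An oblivious adversary fixes nonnegative costs $c^k_h(s,a)$ for $K\ge2$ episodes, such that every feasible trajectory has total cost at most $1$. For per-step costs in $[0,1]$, multiply our upper bounds by $H$.

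We write $V^{k,\pi}_h$ and $Q^{k,\pi}_h$ for the expected cost-to-go functions of a Markov policy $\pi$ under $c^k$. Let $\pi^\star$ be a deterministic minimizer of $\sum_kV_1^{k,\pi}(s_{\rm init})$.

**Multi-agent interaction.** Before episode $k$, the learner assigns a deterministic Markov policy to each agent, possibly at random. Under *non-fresh* randomness, the environment draws tables with entries $T^k_h(s,a)\sim p_h(\cdot\mid s,a)$, and all agents move according to these tables. Tables with different $(k,h)$ are independent, but the entries of one table may be dependent. Under *fresh* randomness, every agent has its own independent tables. The learner observes each agent's trajectory and total cost $L^{k,v}$.

**Regret.** The best-of-$m$ regret is
$$R_K=\mathbb E\sum_{k=1}^K\Big(\min_{v\in[m]}L^{k,v}-V_1^{k,\pi^\star}(s_{\rm init})\Big).$$

**Occupancy measures.** Let $q^\pi_h(s)$ be the probability that $\pi$ visits $s$ at step $h$. A *roll-in* $\Psi_h$ is a distribution over deterministic policies, and we set $\mu_h(s)=\mathbb E_{\psi\sim\Psi_h}q_h^\psi(s)$.

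A *truncation* of $\pi^\star$ is a sequence of vectors $0\le y_h\le x_h$, where $x_1$ is the point mass at $s_{\rm init}$ and
$$x_{h+1}(s')=\sum_sy_h(s)\,p_h(s'\mid s,\pi_h^\star(s)).$$
It describes a run of $\pi^\star$ that may be stopped early. Its lost mass is
$$\epsilon(y)=1-\|y_H\|_1=\sum_h\|x_h-y_h\|_1 .$$

**Additional notations.** $\mathbb E^k$ conditions on the history before episode $k$, and $0/0=0$. The notation $d\sim\pi$ means that $d$ is a deterministic policy with independent entries $d_h(s)\sim\pi_h(\cdot\mid s)$. The policy $[\psi,a,d]_h$ follows $\psi$ before step $h$, plays $a$ at step $h$, and follows $d$ afterwards. Under non-fresh randomness, $L(d)$ is the cost of $d$ in the current episode.

## 3 The Challenges of Best-of-$m$ Learning

If two costs $L,L'$ have the same mean $V$, then
$$\mathbb E\min\{L,L'\}=V-\tfrac12\mathbb E|L-L'|.\tag{1}$$
We call the last term the *saving*. Three difficulties arise in using it to pay for learning.

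First, the saving can vanish while costs are very noisy, because noise common to all agents cancels. We must therefore learn from differences. Second, the saving is collected in states that the team visits, whereas errors matter in states that $\pi^\star$ visits. Third, importance weights depend on the unknown transitions, and an additive bias of $1/\sqrt k$ is too large.

Shared randomness also limits what a large team can achieve.

**Theorem 3.1.** *Let $S,A,m\ge2$, $H>\lceil8\ln m\rceil$ and $K\ge HSA$. For every algorithm there is an instance with non-fresh randomness and known transitions on which*
$$R_K=\Omega\Big(\frac{H}{\ln m}\Big(S+\frac{SA}m\Big)\Big).$$
*This holds even if per-step costs are observed.*

Some restriction on $m$ is necessary, since $A^H$ agents can try every action sequence.

*Proof sketch.* The team lands in a single random state with hidden correct actions. A small team needs about $A/m$ visits to find one of them. A large team still cannot guess most of $8\ln m$ of them on its first visit. See Appendix A. ∎

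## 4 Three or More Agents: Non-fresh Randomness

Algorithm 1 runs exponential weights at every pair $(h,s)$. Agent 1 always plays the current policy, so the other agents can explore without raising the team's cost. They travel together along a fixed roll-in and then split. Since the roll-in is fixed, each state is updated at a constant rate, and no importance weights are needed.

Set
$$J=\min\{\lfloor (m-1)/2\rfloor,A\},\qquad \kappa=\frac JA,\qquad \eta=\frac1{24H},\qquad\Gamma=\frac{96H^2\ln A}{\kappa}.$$
Note that $1/\kappa\le\min\{A,\,1+4A/m\}$.

> **Algorithm 1: `fork-PO`.** The input is roll-ins $\Psi_1,\dots,\Psi_H$. Start from the uniform policy. In episode $k$:
>
> 1. Independently draw $d,d'\sim\pi^k$, uniform steps $h,h'\in[H]$, and a uniform set $\mathcal J$ of $J$ actions. Draw $\psi\sim\Psi_h$. Let $\tilde d$ be $d$ with layer $h'$ replaced by $d'_{h'}$. Set $X\equiv0$.
> 2. Agent 1 plays $d$. Choose one of four episode types uniformly. Unassigned agents copy agent 1.
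>    - *Exploit.* Agent 2 plays $\tilde d$.
>    - *Advantage.* Using $J+1$ agents, set $X(a)=L([\psi,d_h,d]_h)-L([\psi,a,d]_h)$ for $a\in\mathcal J$.
>    - *Bonus.* If $h'>h$, use $2J$ agents to set, for $a\in\mathcal J$,
>      $$X(a)=\eta H(1+1/H)^{h'-h-1}\,\big|L([\psi,a,d]_h)-L([\psi,a,\tilde d]_h)\big|.$$
>    - *Scout.* Agents $2,\dots,m$ are available to an exploration routine.
> 3. If $X\not\equiv0$, let $s$ be the state that $\psi$ reached at step $h$, and set $\pi_h^{k+1}(a\mid s)\propto\pi_h^k(a\mid s)e^{\eta X(a)}$. All other entries stay unchanged.

All our bounds for `fork-PO` follow from one lemma.

**Lemma 4.1.** *Start `fork-PO` after any history and run it for $\tau$ episodes, where $\tau$ is a stopping time with finite mean. Let $y$ be a truncation determined at the start. Conditionally on that history, the expected regret in these episodes is at most*
$$\epsilon(y)\,\mathbb E\tau+\Gamma\sum_{h,s}\frac{y_h(s)}{\mu_h(s)}.$$

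*Proof sketch.* The second-order term of exponential weights at a state is proportional to the saving from a fork at that state. Bonus episodes reward the learner for moving toward such savings. This transfers the second-order terms from the states of $\pi^\star$ to those of $\pi^k$, where exploit episodes cancel them. See Appendix B. ∎

### 4.1 Known Transitions

**Theorem 4.2.** *With known transitions, non-fresh randomness and $m\ge3$, `fork-PO` ensures, for every $K$,*
$$R_K\le96H^3\Big(S+\frac{4SA}m\Big)\ln A .$$

*Proof.* Lemma B.3 gives roll-ins with $\sum_sq_h^{\pi^\star}(s)/\mu_h(s)\le S$ for each $h$. Apply Lemma 4.1 with $y=q^{\pi^\star}$, for which $\epsilon(y)=0$. ∎

### 4.2 Unknown Transitions

The transitions enter `fork-PO` only through the roll-ins. We learn these in scout episodes and restart `fork-PO` whenever they are recomputed. The period between two restarts is a *stage*.

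The first routine is model-free, and so avoids estimating $S^2A$ transition probabilities per layer.

> **Algorithm 2: `Cover`$(n)$.** Let $\Lambda=12H^3\ln A/\kappa+\ln n$, and let $\Psi_1$ be arbitrary. For $t=2,\dots,H$, start from the uniform policy $\varphi^1$ and zero counts $N(s)$. For $i=1,\dots,n$, fix $u^i(s)=\Lambda/(\Lambda+N(s))$ and use two scout episodes:
>
> 1. Draw $h\in[H]$ and $\mathcal J$ uniformly, and $d\sim\varphi^i$. If $h<t$, draw $\psi\sim\Psi_h$ and play $[\psi,a,d]_h$ for each $a\in\mathcal J$. Let $X(a)$ be the value of $u^i$ at that agent's step-$t$ state, with $X(a)=0$ for $a\notin\mathcal J$. Obtain $\varphi^{i+1}$ by reweighting $\varphi_h^i(\cdot\mid s_h)$ by $e^{X/H}$. If $h\ge t$, set $\varphi^{i+1}=\varphi^i$.
> 2. One agent plays $\varphi^i$. Increment $N$ at its step-$t$ state.
>
> Let $\Psi_t$ be the law of $d\sim\varphi^i$, with $i$ uniform in $[n]$.

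In stage $j=0,1,\dots$, the scouts run `Cover`$(2^j)$, and the stage ends when they finish. Meanwhile `fork-PO` uses the output of the previous stage, or arbitrary roll-ins if $j=0$.

**Theorem 4.3.** *With unknown transitions, non-fresh randomness and $m\ge3$, `fork-PO` with `Cover` ensures*
$$R_K=O\Big(H^5\Big(S+\frac{SA}m\Big)\log A\,\log^2K+H^2S\log^3K\Big).$$

By Theorem 3.1, the dependence on $S$, $A$ and $m$ is optimal up to logarithms.

*Proof sketch.* We stop $\pi^\star$ at $(h,s)$ with probability $\Lambda/(\Lambda+n\mu_h(s))$. The mass lost in layer $t$ is then controlled by the scouts' reward $u^i$. Earlier layers contribute with a coefficient of only $1/(2H)$ each, so errors do not compound. See Appendix C. ∎

The second routine changes its roll-ins only a bounded number of times. It keeps weights $\hat p$, which need not sum to one. Let $\hat q^\pi$ be the occupancy measure computed with $\hat p$ in place of $p$, and let $M=HS^2A$.

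> **Algorithm 3: `Map`$(N)$.** Initially all transitions are *unknown* and have $\hat p=0$. The roll-ins are those of Lemma B.3 for the current $\hat p$.
>
> In a scout episode, draw $h\in[H-1]$ and $a$ uniformly, and $\psi\sim\Psi_h$. Agent 2 follows $\psi$, plays $a$ at step $h$, and records only $(h,s_h,a,s_{h+1})$.
>
> When $(h,s,a,s')$ is recorded for the $N$-th time, it becomes *known* and the stage ends. Set $\hat p_h(s'\mid s,a)=N/T$ permanently, where $T$ is the current number of records from $(h,s,a)$.

**Theorem 4.4.** *Let $N_0=\lceil3H^2(8+\ln 2M)\rceil$. With unknown transitions, non-fresh randomness and $m\ge3$, `fork-PO` with `Map`$(N_0)$ ensures, for every $K$,*
$$R_K=O\big(H^4S^3A^2\log(HSA)\big).$$

The bound involves no gaps and no minimal transition probability. With $m\ge6$, two half-teams attain the bounds of Theorems 4.3 and 4.4 simultaneously, because the team pays at most what either half pays.

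*Proof sketch.* An inaccurate model slows the updates of `fork-PO` but does not bias them. It therefore suffices to bound a moment of the model's distortion, and no failure probability of order $1/K$ is needed. See Appendix D. ∎

## 5 Two Agents: Fresh or Non-fresh Randomness

Two agents cannot follow a roll-in together for free, so we learn from two independent rollouts of the current policy. This requires importance weights. We make the estimator optimistic by a small multiple of the observed cost difference, which absorbs *multiplicative* errors in those weights.

Fix a stage of `Map`. Let $\Omega$ be the polytope of vectors $\hat q^\pi_h(s,a)=\hat q_h^\pi(s)\pi_h(a\mid s)$, restricted to pairs $(h,s)$ that are reachable through known transitions. Let $\Phi(q)=-\sum\ln q_h(s,a)$, with Bregman divergence $D_\Phi$, and let $\gamma=1/(20H)$.

> **Algorithm 4: `pair-REPS`.** Start each stage at $\arg\min_\Omega\Phi$. In episode $k$, let $\pi_h^k(a\mid s)=q_h^k(s,a)/q_h^k(s)$, and let $\pi^k$ be uniform where this is undefined. Agent 1 plays $d\sim\pi^k$.
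>
> With probability $1/4$, agent 2 scouts for `Map`, and we set $\Delta=0$ and $\hat c^k=0$.
>
> Otherwise agent 2 plays an independent $d'\sim\pi^k$, and $\Delta=L^{k,2}-L^{k,1}$. For every $(h,s_h,a_h)$ that agent 2 reaches through known transitions only, and every action $a$, set
> $$\hat c_h^k(s_h,a)=\frac{(\Delta-\gamma|\Delta|)\,\mathbb I\{a=a_h\}}{q_h^k(s_h,a)}-\frac{\Delta+\gamma|\Delta|}{q_h^k(s_h)}.$$
> All other entries are zero.
>
> Update $q^{k+1}=\arg\min_{q\in\Omega}\ \gamma\langle q,\hat c^k\rangle+D_\Phi(q,q^k)$.

**Theorem 5.1.** *Let $N=\lceil19200H^4\ln(2MK)\rceil$. With unknown transitions, two agents and either type of randomness, `pair-REPS` with `Map`$(N)$ ensures*
$$R_K=O\big(H^6S^3A^2\log(HSAK)\big).$$

*Proof sketch.* The optimism and the stability term together cost at most $7\gamma H|\Delta|$ per episode, which the saving in (1) covers. See Appendix E. ∎

## 6 Conclusions and Future Work

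Three probes on a shared realization give bounded regret in adversarial MDPs with unknown transitions, and the optimal dependence on the states, actions and team size is $S+SA/m$ up to logarithms.

Three questions remain. Our powers of $H$ do not match the lower bound. For unknown transitions, we do not have one bound that is both linear in $S$ and free of $K$. Finally, we do not know whether polynomial regret free of $K$ is possible with two agents, or under fresh randomness.

## A Lower bound

*Proof of Theorem 3.1.* There are $S'=S-1$ *contexts* and one sink. At step 1, action 1 leads to a uniform context and all other actions lead to the sink. The state never changes afterwards. By non-fresh randomness, all agents outside the sink share one context.

Draw independent uniform secrets $a^\star_h(s)$ for all contexts $s$ and steps $h\ge2$. Form $\lfloor(H-1)/\ell\rfloor$ disjoint blocks of $\ell$ steps among $2,\dots,H$, and give each block its own phase of $n$ episodes. During a phase, a step in its block costs $1/\ell$ unless the agent is in a context and plays the secret. All other costs are zero, including those after the last phase. The policy that plays the secrets has cost zero.

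*Case $A\ge4m$.* Take $\ell=1$ and $n=\lfloor S'A/(2m)\rfloor$. Fix a context and the step of the current phase. Condition on the sequence of contexts, the learner's randomness and all other secrets. Until this secret is played, the learner behaves as if every action there cost $1$. It therefore plays the secret within $j$ visits with probability at most $mj/A$.

In episode $i$ of a phase, the current context has been drawn $1+(i-1)/S'$ times in that phase in expectation. The team thus has cost zero with probability at most
$$\frac mA\Big(1+\frac{i-1}{S'}\Big)\le\frac34,$$
and has cost $1$ otherwise. The regret is at least $(H-1)n/4=\Omega(HSA/m)$, which suffices since $SA/m\ge S$.

*Case $A<4m$.* Take $\ell=\lceil8\ln m\rceil$ and $n=S'$. In episode $i$ of a phase, the context is new to that phase with probability at least $1-(i-1)/S'$. These probabilities sum to at least $S'/2$.

In a new context, the secrets of the block are independent of the chosen policies. Each agent's cost is then either $1$ or an average of $\ell$ independent Bernoulli variables with mean at least $1/2$. By the sub-Gaussian maximal inequality, the expected minimum is at least $\frac12-\sqrt{\ln m/(2\ell)}\ge\frac14$. The regret is at least $\lfloor(H-1)/\ell\rfloor S'/8=\Omega(HS/\ln m)$, which suffices since $S+SA/m\le5S$.

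Both cases use at most $HSA$ episodes, and some fixed choice of secrets attains the average. ∎

## B The `fork-PO` algorithm

### B.1 Proof of Lemma 4.1

Fix an episode $k$. Write $\pi=\pi^k$, $V=V^{k,\pi}$, $Q=Q^{k,\pi}$ and $V^\star=V^{k,\pi^\star}$. We consider only reachable pairs $(h,s)$.

**The bonus.** Start two agents at $(h,s)$ on the same tables. One follows $d\sim\pi$. The other plays an independent action from $\pi_h(\cdot\mid s)$ and then follows $d$. Let $g_h(s)$ be the expected absolute difference of their costs. Define $B_{H+1}=0$ and
$$B_h(s,a)=\sum_{s'}p_h(s'\mid s,a)B_{h+1}(s'),\qquad B_h(s)=\eta g_h(s)+\Big(1+\frac1H\Big)\bar B_h(s),$$
where $\bar B_h(s)=\sum_a\pi_h(a\mid s)B_h(s,a)$. Unrolling gives
$$B_h(s,a)=\eta\sum_{h'>h}(1+1/H)^{h'-h-1}\,\mathbb E^\pi[g_{h'}(s_{h'})\mid s_h=s,a_h=a].\tag{2}$$
Likewise, $B_1(s_{\rm init})\le e\eta G\le G/(8H)$, where $G=\sum_h\mathbb E^\pi g_h(s_h)$.

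We repeatedly use the following consequence of non-fresh randomness. Agents whose policies agree before some step arrive there in the same state and with the same accumulated cost. That state is independent of the tables, and of the entries of $d$ and $d'$, from this step onward.

**The saving.** In an exploit episode, $L(d)$ and $L(\tilde d)$ both have mean $V_1(s_{\rm init})$, and their expected absolute difference is $G/H$. In all other episodes the team pays at most $L(d)$. By (1),
$$\mathbb E^k\min_vL^{k,v}\le V_1(s_{\rm init})-\frac G{8H}\le V_1(s_{\rm init})-B_1(s_{\rm init}).$$
The expected regret of the episode is therefore at most $W_1(s_{\rm init})$, where $W_h=V_h-V_h^\star-B_h\le1$.

For $a^\star=\pi_h^\star(s)$, the Bellman equations give
$$\xi_h^k(s):=W_h(s)-\sum_{s'}p_h(s'\mid s,a^\star)W_{h+1}(s')=V_h(s)-Q_h(s,a^\star)+B_h(s,a^\star)-B_h(s).$$
By Lemma B.2,
$$W_1(s_{\rm init})\le\epsilon(y)+\sum_{h,s}y_h(s)\xi_h^k(s).\tag{3}$$

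**The local regret.** Fix $(h,s)$ with $\mu_h(s)>0$. Let $X^k$ be the vector used to update this pair, with $X^k=0$ if it is not updated. Let $\lambda=\kappa\mu_h(s)/(4H)$. This is the probability that an episode has a given type, selects step $h$, reaches $s$, and includes a given action in $\mathcal J$.

Conditionally on this event, an advantage signal lies in $[-1,1]$ and has mean $V_h(s)-Q_h(s,a)$. Its expected absolute value, averaged over $a\sim\pi_h(\cdot\mid s)$, is $g_h(s)$. A bonus signal lies in $[0,1]$, and by (2) it has mean $B_h(s,a)$, since each $h'$ has probability $1/H$. Using $X^2\le|X|$,
$$\mathbb E^kX^k(a)=\lambda\big(V_h(s)-Q_h(s,a)+B_h(s,a)\big),$$
$$\mathbb E^k\sum_a\pi_h(a\mid s)X^k(a)^2\le\lambda\big(g_h(s)+\bar B_h(s)\big).$$

Apply Lemma B.1. Its summand is
$$V_h(s)-Q_h(s,a^\star)+B_h(s,a^\star)-(1+\eta)\bar B_h(s)-\eta g_h(s),$$
which is at least $\xi_h^k(s)$ because $\eta\le1/H$. Hence
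$$\mathbb E\sum_{k\le\tau}\xi_h^k(s)\le\frac{\ln A}{\eta\lambda}=\frac{\Gamma}{\mu_h(s)}.$$
Summing (3) over episodes proves the lemma. If $y_h(s)>0=\mu_h(s)$ for some pair, the claim is vacuous. ∎

### B.2 Auxiliary lemmas

**Lemma B.1.** *Let $w^1$ be uniform over the actions and let $w^{k+1}(a)\propto w^k(a)e^{\eta X^k(a)}$, with $0<\eta\le1$ and $|X^k(a)|\le1$. Suppose that $\mathbb E^kX^k=\lambda f^k$ and $\mathbb E^k\langle w^k,(X^k)^2\rangle\le\lambda v^k$ for a constant $\lambda>0$. Then for every action $a^\star$ and every stopping time $\tau$ with finite mean,*
$$\mathbb E\sum_{k\le\tau}\big(f^k(a^\star)-\langle w^k,f^k\rangle-\eta v^k\big)\le\frac{\ln A}{\eta\lambda}.$$

*Proof.* Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\ln\frac{w^{k+1}(a^\star)}{w^k(a^\star)}\ge\eta X^k(a^\star)-\eta\langle w^k,X^k\rangle-\eta^2\langle w^k,(X^k)^2\rangle .$$
The left sides sum to at most $\ln A$. Take expectations, using that the increments are bounded and that $\{k\le\tau\}$ is determined before episode $k$. ∎

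**Lemma B.2.** *Let $W_h\le1$, $W_{H+1}=0$, and $\xi_h(s)=W_h(s)-\sum_{s'}p_h(s'\mid s,\pi_h^\star(s))W_{h+1}(s')$. Every truncation $y$ satisfies*
$$W_1(s_{\rm init})\le\epsilon(y)+\sum_h\langle y_h,\xi_h\rangle.$$

*Proof.* Since $x_h\ge y_h$,
$$\langle x_h,W_h\rangle\le\|x_h-y_h\|_1+\langle y_h,W_h\rangle=\|x_h-y_h\|_1+\langle y_h,\xi_h\rangle+\langle x_{h+1},W_{h+1}\rangle.$$
Sum over $h$. ∎

**Lemma B.3.** *For any nonnegative transition weights $\hat p$ and any $h$, there is a roll-in such that $\hat\mu_h=\mathbb E_{\psi\sim\Psi_h}\hat q_h^\psi$ satisfies $\sum_s\hat q_h^\pi(s)/\hat\mu_h(s)\le S$ for every deterministic $\pi$.*

*Proof.* This is the argument of Kiefer and Wolfowitz (1960). Let $\mathcal R$ be the set of states to which some $\hat q_h^\pi$ gives positive mass. Maximize $\sum_{s\in\mathcal R}\ln\hat\mu_h(s)$ over roll-ins. First-order optimality gives $\sum_{s\in\mathcal R}(\hat q_h^\pi(s)-\hat\mu_h(s))/\hat\mu_h(s)\le0$. ∎

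## C The `Cover` routine

Given the output of `Cover`$(n)$, define a truncation recursively by
$$y_h(s)=x_h(s)\frac{n\mu_h(s)}{\Lambda+n\mu_h(s)},\qquad\text{and let}\qquad E_h=n\sum_sx_h(s)\frac{\Lambda}{\Lambda+n\mu_h(s)}.$$
Then
$$\epsilon(y)=\frac1n\sum_hE_h,\qquad\sum_s\frac{y_h(s)}{\mu_h(s)}\le\frac{E_h}\Lambda.\tag{4}$$

**Lemma C.1.** *For every $t$, $\ \mathbb EE_t\le14S\Lambda(1+\ln n)$.*

*Proof.* We have $E_1\le\Lambda$. For $t\ge2$, condition on the history before the iterations for layer $t$. This fixes $x_t$, as well as $y_h$, $\mu_h$ and $E_h$ for $h<t$. Let $U_h^i(s)$ and $U_h^i(s,a)$ be the value functions of $\varphi^i$ for the terminal reward $u^i(s_t)$.

For $h<t$ and $\mu_h(s)>0$, apply Lemma B.1 with learning rate $1/H$, $\lambda=\kappa\mu_h(s)/H$, $f^i=U_h^i(s,\cdot)$ and $v^i=U_h^i(s)$:
$$\mathbb E\sum_iU_h^i(s,\pi_h^\star(s))\le\Big(1+\frac1H\Big)\mathbb E\sum_iU_h^i(s)+\frac{H^2\ln A}{\kappa\mu_h(s)}.$$
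Multiply by $y_h(s)$ and sum over $s$. Using $y_h\le x_h$, $U^i\ge0$, (4) and the choice of $\Lambda$,
$$\mathbb E\sum_i\langle x_{h+1},U_{h+1}^i\rangle\le\Big(1+\frac1H\Big)\mathbb E\sum_i\langle x_h,U_h^i\rangle+\frac{E_h}{12H}.$$

The quantity $\mathbb E\sum_iU_1^i(s_{\rm init})$ is the expected total of $u^i$ over the states whose counts are incremented. It is at most $S\sum_{j=0}^{n-1}\Lambda/(\Lambda+j)\le S\Lambda(1+\ln n)$. Iterating over $h$ gives
$$\mathbb E\sum_i\langle x_t,u^i\rangle\le eS\Lambda(1+\ln n)+\frac e{12H}\sum_{h<t}E_h.\tag{5}$$

The final count $N(s)$ is a sum of indicators whose conditional means add up to $n\mu_t(s)$. Therefore $\mathbb E\exp\big(N(s)-(e-1)n\mu_t(s)\big)\le1$, and
$$\Pr[N(s)>2n\mu_t(s)+\Lambda]\le e^{-\Lambda}\le1/n.$$
Outside this event, $2u^i(s)\ge\Lambda/(\Lambda+n\mu_t(s))$ for all $i$. Hence $\mathbb EE_t\le1+2\,\mathbb E\sum_i\langle x_t,u^i\rangle$. Combining this with (5) and removing the conditioning,
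$$\mathbb EE_t\le7S\Lambda(1+\ln n)+\frac1{2H}\sum_{h<t}\mathbb EE_h.$$
The claim follows by induction. ∎

*Proof of Theorem 4.3.* Continue the interaction after episode $K$ with zero costs, which adds no regret. Stage $j$ contains $2(H-1)2^j$ scout episodes, so its conditional expected length is at most $8H2^j$. Stages $0,\dots,\lceil\log_2K\rceil$ contain the first $K$ episodes.

Stage $0$ has expected regret at most $8H$. For $j\ge1$, apply Lemma 4.1 with the truncation above for $n=2^{j-1}\le K$. By (4), Lemma C.1 and $\Gamma/\Lambda\le8/H$, the expected regret of the stage is at most
$$\Big(16H+\frac\Gamma\Lambda\Big)\sum_h\mathbb EE_h=O\big(H^2S\Lambda\log K\big).$$
Sum over the stages and use $\Lambda\le12H^3(1+4A/m)\ln A+\ln K$. ∎

## D The `Map` routine

There are at most $M$ stages. Within a stage, let $\bar q_h^\pi(s)$ be the true probability that $\pi$ reaches $(h,s)$ through known transitions only. Then $\bar q^{\pi^\star}$ is a truncation, and we let $\sigma_k$ be its lost mass in episode $k$.

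The next states recorded from a fixed $(h,s,a)$ are i.i.d. from $p_h(\cdot\mid s,a)$, because each table entry is independent of the decision to record it. Extend each such sequence to an infinite one by auxiliary samples. This defines the eventual value of $\hat p$ for every transition with $p>0$. Let $\zeta$ be the largest value of $|\ln(\hat p/p)|$ over these transitions, and let $Z=e^{H\zeta}$.

Comparing products along paths gives $Z^{-1}\bar q^\pi\le\hat q^\pi\le Z\bar q^\pi$ in every stage. In particular $\mu_h\ge\hat\mu_h/Z$, so Lemma B.3 gives
$$\sum_s\frac{\bar q_h^{\pi^\star}(s)}{\mu_h(s)}\le Z^2S.\tag{6}$$

**Lemma D.1.** *For $t>0$, $\ \Pr[\zeta>t]\le2Me^{-N\min\{t,t^2\}/3}$. If $N\ge N_0$, then $\mathbb EZ^4\le56$ and*
$$\mathbb E\sum_{k\le K}\sigma_k\le43H^2S^3A^2N.$$

*Proof.* Fix a transition with probability $p>0$. If $\hat p>e^tp$, there are at least $N$ successes in $\lfloor Ne^{-t}/p\rfloor$ trials. If $\hat p<e^{-t}p$, there are at most $N-1$ successes in $\lfloor Ne^t/p\rfloor$ trials. Chernoff's bound with parameters $t$ and $-t$ bounds these probabilities by $e^{-N(t-1+e^{-t})}$ and $e^{-N(e^t-1-t)}$, respectively. Both rates are at least $\min\{t,t^2\}/3$. A union bound proves the first claim.

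For $N\ge N_0$ and $t\ge1/H$, this tail is at most $2Me^{-Nt/(3H)}\le e^{-8Ht}$. Therefore
$$\mathbb EZ^4\le e^4+\int_{1/H}^\infty4He^{4Ht}e^{-8Ht}\,dt\le56.$$

Let $b_h(s)$ be the probability that action $\pi_h^\star(s)$ at $(h,s)$ produces an unknown transition. Then $\sigma_k=\sum_{h<H}\sum_s\bar q_h^{\pi^\star}(s)b_h(s)$. Let $\nu_k$ be the conditional probability that episode $k$ records an unknown transition. By (6),
$$\nu_k\ge\frac1{4HA}\sum_{h<H}\sum_s\mu_h(s)b_h(s)\ge\frac{\sigma_k}{4HSAZ^2}.$$
At most $MN$ such records are ever made, so $\mathbb E^k\sum_{j\ge k}\nu_j\le MN$. Consequently,
$$\mathbb E\Big(\sum_k\nu_k\Big)^2\le2\,\mathbb E\sum_k\nu_k\sum_{j\ge k}\nu_j\le2(MN)^2.$$
Cauchy–Schwarz now gives $\mathbb E\sum_k\sigma_k\le4\sqrt{112}\,HSA\cdot MN$, which proves the last claim. ∎

*Proof of Theorem 4.4.* Apply Lemma 4.1 to each stage, cut off at episode $K$, with $y=\bar q^{\pi^\star}$. By (6) and Lemma D.1,
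$$R_K\le\mathbb E\sum_k\sigma_k+\Gamma MHS\,\mathbb EZ^2\le43H^2S^3A^2N_0+8\Gamma H^2S^3A.$$
Finally, use $\Gamma\le96H^2A\ln A$. ∎

## E The `pair-REPS` algorithm

### E.1 The good event

The analysis of `Map` uses only agent 2's own trajectory, so Lemma D.1 holds under both types of randomness.

Call a stage *accurate* if all its known transitions satisfy $|\ln(\hat p/p)|\le1/(80H^2)$. This is determined at the start of the stage. By Lemma D.1, some stage is inaccurate with probability at most $1/K$, so such stages contribute at most $1$ to $R_K$.

In an accurate stage, every ratio $\hat q_h^\pi(s)/\bar q_h^\pi(s)$ with positive denominator lies in $[e^{-\gamma/4},e^{\gamma/4}]$. Note that $e^{\gamma/2}\le1+\gamma$.

### E.2 Proof of Theorem 5.1

Fix an accurate stage, cut off at episode $K$, and number its episodes $1,\dots,\tau$. Let $\alpha_h^k(s,a)=Q_h^{k,\pi^k}(s,a)-V_h^{k,\pi^k}(s)$, and let
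$$r_k=V_1^{k,\pi^k}(s_{\rm init})-V_1^{k,\pi^\star}(s_{\rm init}).$$

**Optimism.** Let $\mathcal E$ be the event that agent 2 does not scout and reaches $(h,s)$ through known transitions. It has probability $\frac34\bar q_h^{\pi^k}(s)$. Given $\mathcal E$, the action $a_h$ is independent of agent 1's cost and of agent 2's earlier costs. Hence
$$\mathbb E^k[\Delta\mid\mathcal E,a_h=a]-\mathbb E^k[\Delta\mid\mathcal E]=\alpha_h^k(s,a).$$
The corresponding two conditional means of $|\Delta|$ therefore sum to at least $|\alpha_h^k(s,a)|$. It follows that
$$\mathbb E^k\hat c_h^k(s,a)\le\frac34\cdot\frac{\bar q_h^{\pi^k}(s)}{q_h^k(s)}\big(\alpha_h^k(s,a)-\gamma|\alpha_h^k(s,a)|\big).$$

For $\theta\in[(1+\gamma)^{-1},1+\gamma]$ and real $z$, we have $\theta(z-\gamma|z|)\le z$. Since $q^k=\hat q^{\pi^k}$, accuracy gives, for every policy $\pi$,
$$\mathbb E^k\langle\hat q^\pi,\hat c^k\rangle\le\tfrac34\langle\bar q^\pi,\alpha^k\rangle .$$
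The right side has absolute value at most $H$. Lemma B.2 with $W=V^{k,\pi^k}-V^{k,\pi^\star}$ gives $\langle\bar q^{\pi^\star},\alpha^k\rangle\le\sigma_k-r_k$. Thus the point $u=(1-1/K)\hat q^{\pi^\star}+q^1/K\in\Omega$ satisfies
$$\mathbb E^k\langle u,\hat c^k\rangle\le\tfrac34(\sigma_k-r_k)+2H/K.\tag{7}$$

**Mirror descent.** Each layer in which $\hat c^k$ is set contributes $-2\gamma|\Delta_k|$ to $\langle q^k,\hat c^k\rangle$. Hence $\langle q^k,\hat c^k\rangle\ge-2\gamma H|\Delta_k|$. In such a layer,
$$q_h^k(s_h,a)\,|\hat c_h^k(s_h,a)|\le(1+\gamma)|\Delta_k|\big(\mathbb I\{a=a_h\}+\pi_h^k(a\mid s_h)\big).$$
The coordinates $z_i=\gamma q_i^k\hat c_i^k$ therefore satisfy $|z_i|\le\frac12$ and $\sum_iz_i^2\le5\gamma^2H|\Delta_k|$.

By the three-point inequality for mirror descent,
$$\gamma\langle q^k-u,\hat c^k\rangle\le D_\Phi(u,q^k)-D_\Phi(u,q^{k+1})+\max_{q>0}\big\{\gamma\langle q^k-q,\hat c^k\rangle-D_\Phi(q,q^k)\big\}.$$
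The maximum equals $\sum_i(z_i-\ln(1+z_i))$, which is at most $\sum_iz_i^2$. Since $q^1$ minimizes $\Phi$ and $u\ge q^1/K$, we have $D_\Phi(u,q^1)\le\Phi(u)-\Phi(q^1)\le HSA\ln K$. Summing over the stage,
$$-\sum_{k\le\tau}\langle u,\hat c^k\rangle\le20H^2SA\ln K+\tfrac7{20}\sum_{k\le\tau}|\Delta_k|.\tag{8}$$

**Cancellation.** Take expectations in (8), insert (7) and multiply by $4/3$:
$$\mathbb E\sum_{k\le\tau}r_k\le27H^2SA\ln K+\mathbb E\sum_{k\le\tau}\Big(\sigma_k+\frac{3H}K+\frac{|\Delta_k|}2\Big).$$
By (1), the team's expected regret in episode $k$ is at most $r_k-\frac12\mathbb E^k|\Delta_k|$, so the last term cancels. Summing over at most $M$ stages and applying Lemma D.1,
$$R_K\le27H^3S^3A^2\ln K+43H^2S^3A^2N+3H+1=O\big(H^6S^3A^2\log(HSAK)\big).\qquad∎$$
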